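# Which projected product distributions have asymptotically uniform angles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project two independent vectors with $p$ i.i.d. coordinates of law $\mu$ onto the unit sphere, and let $T_p$ be $\sqrt p$ times their inner product. For uniform points, $T_p$ is asymptotically standard normal. With no assumption on $\mu$, we find every non-zero limit law of $T_p$ and its exact domain of attraction. The limit is standard normal if and only if $\mu$ is centered and its truncated second moment satisfies $L(x^2)\sim L(x)$. This is strictly stronger than the Giné–Götze–Mason condition for Student's statistic. The other limits are normal laws with variance below one, and one non-normal family at tail index $4/3$. We solve the same problem for Pearson's correlation coefficient and, under symmetry, for the Rayleigh statistic of $n$ points when $p$ is a power of $n$ above the second. We also characterize the laws under which the Rayleigh statistic keeps its null limit however $n$ and $p$ diverge. The main tool is a rigidity theorem for a quadratic convolution equation.

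## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent observations from a distribution on $\mathbb S^{p-1}$, and consider testing whether this distribution is uniform when $n$ and $p$ are large. The main procedures see the data only through their inner products.

1. *Rayleigh test* [7, 21]. The statistic is
$$R_n:=\frac{\sqrt{2p}}{n}\sum_{i<j}\boldsymbol X_i^\top\boldsymbol X_j .$$
2. *Bingham test* [8, 21]. The statistic is
$$B_n:=\frac pn\sum_{i<j}\Big[(\boldsymbol X_i^\top\boldsymbol X_j)^2-\frac1p\Big].$$
3. *Packing test* [3] and *Kolmogorov-type test* [17]. These use the largest squared inner product and the empirical law of the inner products, respectively.

Under uniformity,
$$T_p:=\sqrt p\,\boldsymbol X_1^\top\boldsymbol X_2\ \xrightarrow{d}\ N(0,1). \tag{1}$$
Moreover, $R_n$ and $B_n$ are *doubly robust*: they converge to $N(0,1)$ whenever $\min(n,p)\to\infty$.

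Jiang and Pham [16] studied alternatives obtained by projecting vectors with i.i.d. regularly varying coordinates of index $\alpha<2$. For symmetric coordinates they proved that $R_n$ keeps its null limit when $p=o(n^2)$. In [17] they showed that, for fixed $p$, the law of $\boldsymbol X_1^\top\boldsymbol X_2$ characterizes uniformity. These two results suggest the question of this paper: *which projected product distributions have asymptotically the same angles as the uniform distribution, and what can the angles look like otherwise?*

There is an obvious guess. Giné, Götze and Mason [12] proved that Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Chistyakov and Götze [5] then settled the conjecture of Logan, Mallows, Rice and Shepp [19] on its other limits; see [18] for triangular arrays. Since $T_p$ is also self-normalized, one expects the same condition for (1). The guess is wrong. The denominator of $T_p$ is a product of two norms rather than the norm of the vector of products, so these theorems do not apply.

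Earlier results on the correlation coefficient go from a tail assumption to a limit. Maller [20] showed that the domain of attraction of the normal law is closed under independent products. Davis and Resnick [9, 10] obtained normal and stable-ratio limits for sample correlations with infinite variance, with norming constants that depend on the law. Hörmann and Swan [15] gave rates of normal approximation. The sufficiency halves of Theorems 1 and 2 below are of this classical kind. The necessity halves are the main point, and we know of no earlier converse. Recent work on the Bingham (Schott) statistic [4, 13] assumes regularly varying tails, and for infinite variance the central limit theorem of [4] requires $p=o(n^2)$.

The contributions are as follows.

(i) We classify the non-zero limit laws of $T_p$ and of Pearson's coefficient at scale $\sqrt p$. No moment, symmetry or regular variation assumption is made.

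(ii) For symmetric laws and $p=n^{\gamma+o(1)}$ with $\gamma>2$, we classify the non-zero limit laws of $R_n$. They are normal, with an explicit variance. When this variance is below one, both the Rayleigh and the Bingham test are asymptotically biased.

(iii) We show that $R_n$ is doubly robust under a projected product distribution if and only if the coordinate law is symmetric and $L(x^2)\sim L(x)$.

(iv) We prove a nonlinear Mercerian theorem. In its simplest form it says that if $(U*U)(t)/U(t)^2$ has a positive limit, then $U$ is regularly varying.

Section 2 states the limit theorems, and Section 3 identifies the alternatives that mimic uniformity. Section 4 lists what remains open. The main proofs are in Section 5, and the lemmas they use are in Section 6.

## 2 Models and main results

### 2.1 Projected product distributions

Throughout, $\mu\neq\delta_0$ is a fixed probability law on $\mathbb R$, and $\xi$ and $\xi_{ik}$ ($i,k\ge1$) are i.i.d. with law $\mu$. Put
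$$\boldsymbol\xi_i=(\xi_{i1},\dots,\xi_{ip}),\qquad \boldsymbol X_i=(X_{i1},\dots,X_{ip})=\boldsymbol\xi_i/\|\boldsymbol\xi_i\|,$$
with the convention $0/0=0$. Let $L(x)=\mathbb E[\xi^2;\,|\xi|\le x]$.

**Definition 1.** For $0\le\beta<\infty$, we write $\mu\in\mathcal L_\beta$ if
$$\lim_{x\to\infty}\frac{L(x^\lambda)}{L(x)}=\lambda^\beta\qquad\text{for all }\lambda>0 .$$

By monotonicity, $\mu\in\mathcal L_0$ if and only if $L(x^2)/L(x)\to1$. Every law in $\mathcal L_\beta$ has slowly varying $L$, and hence a finite mean. Some examples:

- $\mathcal L_0$ contains all laws with finite variance. It also contains the infinite-variance laws with $\mathbb P(|\xi|>x)\sim x^{-2}/\log x$.
- If $\mathbb P(|\xi|>x)\sim x^{-2}(\log x)^{\beta-1}$ with $\beta>0$, then $\mu\in\mathcal L_\beta$. Thus Student's $t_2$ law lies in $\mathcal L_1$.
- If $\mathbb P(|\xi|>x)\sim x^{-2}e^{\sqrt{\log x}}$, then $\mu$ is attracted to the normal law but lies in no $\mathcal L_\beta$.

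Let $\omega,\omega'$ be independent and uniform on $(0,1)$. For $0\le\theta\le\infty$, set $v_0(\theta)=1$ and
$$v_\beta(\theta)=\mathbb P\big(\omega^{1/\beta}+\omega'^{\,1/\beta}\le1+2\theta\big),\qquad\beta>0 .$$
Then $v_\beta(\theta)=1$ for $\theta\ge1/2$. For $\theta<1/2$, the map $\beta\mapsto v_\beta(\theta)$ is a strictly decreasing bijection from $[0,\infty)$ onto $(0,1]$. In particular,
$$v_\beta(0)=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)},\qquad v_1(\theta)=1-\frac{(1-2\theta)_+^2}{2}.$$

### 2.2 The limit laws of a single angle

**Theorem 1.** *As $p\to\infty$, $T_p$ converges in distribution to a law other than $\delta_0$ if and only if one of the following holds.*

*(a) $\mu\in\mathcal L_\beta$ for some $\beta\ge0$, and $\mathbb E\xi=0$. The limit is then*
$$N\Big(0,\ \frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}\Big).$$

*(b) $x^{4/3}\,\mathbb P(|\xi|>x)\to c_0\in(0,\infty)$, and $\mathbb E\xi\ne0$. The limit is then $(\mathbb E\xi)^2/\sqrt{YY'}$, where $Y,Y'$ are independent positive stable variables with $\mathbb Ee^{-\lambda Y}=\exp(-c_0\Gamma(1/3)\lambda^{2/3})$.*

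*In particular, (1) holds if and only if $L(x^2)/L(x)\to1$ and $\mathbb E\xi=0$.*

For $t_2$ coordinates we have $\mathbb ET_p^2=1$ for every $p$, and yet the limit is $N(0,1/2)$. The reason is that the squared norm of $\boldsymbol\xi_1$ is spread evenly over coordinates of size $p^{s/2}$, $0<s<1$. Two coordinates of sizes $p^{s/2}$ and $p^{s'/2}$ typically meet in the inner product only if $s+s'<1$, and this accounts for half of the pairs $(s,s')$.

Let $r_p$ be Pearson's sample correlation coefficient of $(\xi_{1k},\xi_{2k})_{k\le p}$. Centering removes case (b).

**Theorem 2.** *Suppose that $\mu$ is not a point mass. Then $\sqrt p\,r_p$ converges in distribution to a law other than $\delta_0$ if and only if $\mu\in\mathcal L_\beta$ for some $\beta\ge 0$. The limit is then $N(0,v_\beta(0))$.*

Thus, for independent samples with a common law, the usual normal calibration of the correlation test is asymptotically correct exactly when $L(x^2)\sim L(x)$. For $t_2$ samples, the two-sided test at nominal level $5\%$ has limiting size about $0.56\%$.

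### 2.3 Asymptotic power of the Rayleigh and Bingham tests

**Theorem 3.** *Let $\mu$ be symmetric and let $p=p_n\to\infty$.*

*(a) If $p=o(n^2)$, then $R_n\xrightarrow{d}N(0,1)$.*

*(b) If $\log n/\log p\to\theta\in[0,\infty]$ and $\mu\in\mathcal L_\beta$, then*
$$R_n\xrightarrow{d}N\big(0,v_\beta(\theta)\big),\qquad \frac{2B_n}{n}\xrightarrow{\mathbb P}v_\beta(\theta)-1 .$$

*(c) Conversely, suppose that $\log n/\log p\to\theta\in(0,1/2)$ and that $R_n$ converges in distribution to a law other than $\delta_0$. Then $\mu\in\mathcal L_\beta$ for some $\beta\ge0$.*

Part (a) removes the regular variation assumption from [16, Theorem 1]. Parts (b) and (c) describe what happens beyond $p=n^2$. For $t_2$ coordinates, the limiting variance of $R_n$ is $17/18$ when $p=n^3$ and $7/8$ when $p=n^4$. It is $1/2$ when $p$ grows faster than every power of $n$.

Suppose that $\beta>0$ and $\theta<1/2$, and that the tests reject above the upper $\delta$-quantile $z_\delta$ of $N(0,1)$, where $\delta<1/2$. The power of the Rayleigh test then tends to
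$$1-\Phi\big(z_\delta/\sqrt{v_\beta(\theta)}\big)<\delta .$$
The power of the Bingham test tends to zero, whereas its two-sided version is consistent.

## 3 Alternatives that mimic uniformity

### 3.1 Double robustness

**Theorem 4.** *The following are equivalent.*

*(a) $R_n\xrightarrow{d}N(0,1)$ along every sequence with $\min(n,p)\to\infty$.*

*(b) $\mu$ is symmetric and $L(x^2)/L(x)\to1$.*

Combined with Theorem 3, this shows that for symmetric $\mu$ a standard normal limit along the single sequence $p=n^3$ implies the same limit along all sequences.

### 3.2 The inner-product distance

Let $d_p$ be the Kolmogorov distance between the law of $\boldsymbol X_1^\top\boldsymbol X_2$ and its law under uniformity. This is the distance introduced in [17]. Theorem 1 and Pólya's theorem give
$$d_p\to0\quad\Longleftrightarrow\quad \mu\in\mathcal L_0\ \text{ and }\ \mathbb E\xi=0 .$$
For a centered $\mu\in\mathcal L_\beta$ with $\beta>0$, they give
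$$d_p\to\sup_x\big|\Phi\big(x/\sqrt{v_\beta(0)}\big)-\Phi(x)\big|>0 .$$
The test of [17] is consistent whenever $nd_p\to\infty$ [17, Theorem 2]. It therefore detects these laws however $n$ and $p$ diverge.

## 4 Discussion

The angles of a projected product distribution are governed by regular variation of $L$ as a function of $\log x$. This divides the domain of attraction of the normal law into classes that Student's statistic cannot tell apart. Since the relevant scale is $\log p$, slow convergence should be expected when the variance is infinite.

Three cases are not treated here. The first is the Rayleigh statistic in the window $p=n^{2+o(1)}$, for laws outside the classes $\mathcal L_\beta$. The second is Theorem 3 without symmetry. The third is Theorem 2 for samples with different laws. The answer must change in that case, because the null law of $r_p$ is exact as soon as one sample is Gaussian and the other is non-constant.

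## 5 Proofs of the main results

### 5.1 Notation

**Scaling limits.** We identify a non-negative, non-decreasing, right-continuous function $V$ on $[0,\infty)$ with the measure given by $V([0,s])=V(s)$. Put
$$\ell(x)=\log\max(1,x^2),\qquad U(t)=\mathbb E[\xi^2;\,\ell(\xi)\le t]=L(e^{t/2}),\quad t\ge0 .$$
Then $\mu\in\mathcal L_\beta$ if and only if $U(st)/U(t)\to s^\beta$ for all $s>0$.

Call $U$ *doubling* if $U(2t)\le CU(t)$ for all large $t$. In that case $U$ grows at most polynomially, so $\mathbb E|\xi|^q<\infty$ for all $q<2$. By Helly's theorem, every sequence $t_k\to\infty$ then has a subsequence along which $U(t_ks)/U(t_k)\to V(s)$ at all continuity points $s>0$ of some non-zero, locally finite $V$. We call $V$ a *scaling limit* of $U$.

For $1\le a\le\infty$, define
$$F_aV(s)=(V\otimes V)\{(x,y)\in[0,s]^2:\ x+y\le as\}.$$
This function is right-continuous, and $F_1V=V*V$. If $V(s)=s^\beta$, then $F_{1+2\theta}V=v_\beta(\theta)V^2$.

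Call $s>0$ *$a$-regular* if $V(s)>0$, $V(\{s\})=0$, and $V\otimes V$ gives no mass to the line $x+y=as$. All but countably many $s$ with $V(s)>0$ are $a$-regular.

**Large coordinates.** We use a quantile representation, as in [6]. Attach to each $\xi_{ik}$ a uniform variable $\omega_{ik}$, so that the pairs are i.i.d. and $\xi_{ik}^2=Q(\omega_{ik})$ with $Q$ non-increasing. Put
$$M(q)=\mathbb E[\xi_{11}^2;\,\omega_{11}>q],\qquad m(q)=\mathbb E[\xi_{11};\,\omega_{11}>q].$$
For small $q$, with probability $1-O(1/(pq))$,
$$\#\{k:\omega_{1k}\le q\}\le2pq\qquad\text{and}\qquad\|\boldsymbol\xi_1\|^2\ge pM(q)/2 . \tag{2}$$
Both bounds follow from Chebyshev's inequality. For the second, note that $\sum_k\min(\xi_{1k}^2,Q(q))$ has mean $E=p(M(q)+qQ(q))$ and variance at most $Q(q)E\le E^2/(pq)$.

For $0<\kappa<1$, let $\rho_p(\kappa)$ be the sum of the $X_{1k}^2$ after the $\lceil p^\kappa\rceil$ largest have been removed. Finally, define $Z_p$, $Z_p'$ and $\Delta_p$ by
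$$Z_p=p^{-1/4}\sum_kX_{1k},\qquad Z_p'=p^{-1/4}\sum_kX_{2k},\qquad T_p=Z_pZ_p'+\Delta_p . \tag{3}$$

### 5.2 Proof of Theorem 1

**Sufficiency.** Under (a), $U$ is doubling and its only scaling limit is $V(s)=s^\beta$. The point $s=1$ is $1$-regular, so Lemma 3(i) gives the stated limit.

For (b), put $Y_p=p^{-3/2}\|\boldsymbol\xi_1\|^2$ and $Y_p'=p^{-3/2}\|\boldsymbol\xi_2\|^2$. We claim that
$$\mathbb P(|\xi|>x)=O(x^{-4/3})\ \text{ and }\ Y_p^{-1}=O_{\mathbb P}(1)\quad\Longrightarrow\quad T_p=\frac{(\mathbb E\xi)^2}{\sqrt{Y_pY_p'}}+o_{\mathbb P}(1). \tag{4}$$
Indeed, the tail bound gives $M(q)=O(q^{-1/2})$. For $q=p^{-0.6}$, the coordinates with $\omega_{1k}>q$ therefore contribute $O_{\mathbb P}(p^{1.3})$ to $\|\boldsymbol\xi_1\|^2$. By (2), with high probability there are at most $2p^{0.4}$ other coordinates. Hence $\rho_p(0.45)\to0$ in probability, and Lemma 5(ii) gives $\Delta_p\to0$. Also $Z_pZ_p'=\bar\xi_1\bar\xi_2/\sqrt{Y_pY_p'}$, where $\bar\xi_i$ is the average of the coordinates of $\boldsymbol\xi_i$. The law of large numbers now proves (4).

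Under (b), the stable limit theorem gives $Y_p\xrightarrow{d}Y$, so (4) yields the stated limit.

**Necessity.** Suppose that $T_p\xrightarrow{d}T$, where $T$ is not almost surely zero.

*Case 1: $U$ is doubling.* Since $\mathbb E|\xi|^{5/3}<\infty$, the Marcinkiewicz–Zygmund law gives $\|\boldsymbol\xi_i\|^2=o(p^{1.2})$ almost surely. Also $\boldsymbol\xi_1^\top\boldsymbol\xi_2/p\to(\mathbb E\xi)^2$. A non-zero mean would thus force $T_p\to\infty$, so $\mathbb E\xi=0$.

Let $V$ be a scaling limit along $t_k$, and let $s$ be $1$-regular. Lemma 3(i) with $p_k=\lfloor e^{st_k}\rfloor$ shows that $T\sim N(0,F_1V(s)/V(s)^2)$. Hence $T\sim N(0,c)$ for some $c\in(0,1]$, and every scaling limit satisfies $F_1V(s)=cV(s)^2$ at all $1$-regular points. The identity is trivial where $V(s)=0$, and it extends to all $s>0$ by right-continuity.

Lemma 1 now gives $V(s)=V(1)s^\beta$, with $\beta$ determined by $c$. Since $V$ is continuous at $1$, we have $V(1)=1$. All scaling limits thus equal $s^\beta$, so $\mu\in\mathcal L_\beta$ and (a) holds.

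*Case 2: $U$ is not doubling.* We derive (b) in three steps.

*Step 1: $Z_p$ is tight and does not vanish.* By Lemma 5(i), $\Delta_p$ is tight, and hence so is $Z_pZ_p'$. Since $\mathbb P(|Z_p|>K)^2\le\mathbb P(|Z_pZ_p'|>K^2)$, the sequence $Z_p$ is tight.

Let $I_p=[p^{-0.9},p^{-0.6}]$ and $q\in I_p$. On the event (2), Cauchy–Schwarz bounds the sum of the $\xi_{1k}$ with $\omega_{1k}\le q$ by $\sqrt{2pq}\,\|\boldsymbol\xi_1\|$. The other coordinates sum to
$$pm(q)+O_{\mathbb P}\big(\sqrt{pM(q)}\big)=pm(q)+O_{\mathbb P}(\|\boldsymbol\xi_1\|).$$
Therefore
$$Z_p=m(q)\,Y_p^{-1/2}+O_{\mathbb P}(p^{-0.05}), \tag{5}$$
with probability bounds that are uniform in $q\in I_p$. Since $m(q)$ is deterministic, each subsequential limit of $Z_p$ is either almost surely non-negative or almost surely non-positive.

By Lemmas 4 and 5(ii), $\Delta_p\to0$ along some subsequence. Thus $T$ is distributed as the product of two independent copies of such a limit, and so $T\ge0$.

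Suppose that $Z_p\to0$ in probability along some subsequence. Then $\Delta_p\xrightarrow{d}T$ along it. Lemma 5(i) and uniform integrability give $\mathbb ET=0$, so $T=0$, a contradiction. Hence there is $\delta>0$ with
$$\mathbb P(|Z_p|>\delta)>\delta\qquad\text{for all large }p. \tag{6}$$

*Step 2: the truncated mean has a non-zero limit.* Let $p$ be large and $q,q'\in I_p$. By (5) and (6), there is an outcome on which $|Z_p|>\delta$ and the errors in (5) for both $q$ and $q'$ are at most $p^{-0.04}$. Consequently $m(q)\neq0$ and
$$m(q')/m(q)=1+O(p^{-0.04})\qquad\text{uniformly in }q,q'\in I_p .$$
Start from a large $p_0$ and put $p_{j+1}=\lceil p_j^{1.2}\rceil$. Consecutive intervals $I_{p_j}$ overlap, and $\sum_jp_j^{-0.04}<\infty$. Hence $m(q)\to m_0\in\mathbb R\setminus\{0\}$ as $q\to0$.

Now (5) and the tightness of $Z_p$ give $Y_p^{-1}=O_{\mathbb P}(1)$. By (5) and (6), there is $K$ such that, for large $p$,
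$$\big(1-\mathbb P(\xi^2>Kp^{3/2})\big)^p\ \ge\ \mathbb P(Y_p\le K)\ \ge\ \delta/2 .$$
Thus $\mathbb P(|\xi|>x)=O(x^{-4/3})$. In particular $\mathbb E\xi=m_0\ne0$, and (4) applies.

*Step 3: $Y_p$ converges.* Truncating $\xi^2$ at $yp^{3/2}$ and using Markov's inequality gives $\mathbb P(Y_p>y)\le Cy^{-2/3}$, uniformly in $p$. So $Y_p$ is tight, and each subsequential limit $Y$ takes values in $(0,\infty)$. By (4),
$$(\mathbb EY^r)^2=\mathbb E\big(m_0^4/T^2\big)^r<\infty,\qquad0\le r<2/3 .$$
These values of the moment generating function of $\log Y$ determine its law. Hence $Y_p\xrightarrow{d}Y$ along the full sequence.

Put $\varphi(\lambda)=\mathbb Ee^{-\lambda\xi^2}$. Then $\varphi(p^{-3/2})^p\to\mathbb Ee^{-Y}\in(0,1)$. By monotonicity, $1-\varphi(\lambda)\sim c_1\lambda^{2/3}$ as $\lambda\to0$, for some $c_1\in(0,\infty)$. By Karamata's Tauberian theorem [2, Corollary 8.1.7], this is equivalent to $\mathbb P(\xi^2>y)\sim c_1y^{-2/3}/\Gamma(1/3)$. So (b) holds. $\square$

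### 5.3 Proof of Theorem 2

The coefficient $r_p$ is invariant under translations of $\mu$, and so is membership in $\mathcal L_\beta$. The latter is clear for finite variance. Otherwise, let $L_b$ be the truncated second moment of $\xi-b$. For each $\varepsilon>0$,
$$L_b(x)\le(1+\varepsilon)L(x+|b|)+C_{\varepsilon,b},$$
and the same holds with $L$ and $L_b$ exchanged. So $L_b\sim L$ when $L$ is slowly varying and unbounded.

If $\mu\in\mathcal L_\beta$, we may therefore center $\mu$ and apply Lemma 3(i).

Conversely, suppose that $\sqrt p\,r_p$ has a non-zero limit. By Lemmas 4 and 5(ii), $U$ is doubling, so the mean is finite. The same two lemmas apply to the centered law, so its function $U$ is doubling too. The argument of Case 1 above, with $\sqrt p\,r_p$ in place of $T_p$, then places the centered law in some $\mathcal L_\beta$. $\square$

### 5.4 Proof of Theorem 3

(a) Apply Lemma 2 with $\tau=p$ and $\tau'=n^3$. In its notation $\zeta\le p$, so $w((\tau,\tau'])=0$ and $w([0,\tau])=\mathbb P(\boldsymbol\xi_1\ne0)^2\to1$.

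(b) Apply Lemma 3(ii) with $V(s)=s^\beta$ and $s=1$.

(c) Here $\log p_{n+1}/\log p_n\to1$. Fix $0<\kappa<1/2-\theta$, so that $n^2p^{2\kappa-1}\to0$. If $U$ were not doubling, Lemmas 4 and 5(iii) would give $R_n\to0$ along a subsequence. So $U$ is doubling.

Put $a=1+2\theta\in(1,2)$. Let $V$ be a scaling limit along $t_k$, and let $s$ be $a$-regular. For $n_k=\lfloor e^{\theta st_k}\rfloor$ we have $\log p_{n_k}/t_k\to s$. By Lemma 3(ii), the limit of $R_n$ is $N(0,F_aV(s)/V(s)^2)$.

As in Case 1 above, there is thus a single $c\in(0,1]$ such that every scaling limit satisfies $F_aV=cV^2$. Lemma 1 shows that all scaling limits equal $s^\beta$, where $v_\beta(\theta)=c$. $\square$

### 5.5 Proof of Theorem 4

Assume (b). Every sequence with $\min(n,p)\to\infty$ has a subsequence along which $\log n/\log p$ converges in $[0,\infty]$. Since $v_0\equiv1$, Lemma 3(ii) gives (a).

Assume (a). For fixed $p$, the law of large numbers gives
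$$R_n/n\to p^{3/2}(\mathbb EX_{11})^2/\sqrt2\qquad\text{as }n\to\infty .$$
If $\mathbb EX_{11}\ne0$ for infinitely many $p$, we could let $n$ grow so fast along these $p$ that $R_n\to\infty$. Hence $\mathbb EX_{11}=0$ for all large $p$.

Put $g(\lambda)=\mathbb E[\xi e^{-\lambda\xi^2}]$ and $\varphi(\lambda)=\mathbb Ee^{-\lambda\xi^2}$. The Laplace representation of self-normalized moments (see [1]) gives
$$0=\sqrt\pi\,\mathbb EX_{11}=\int_0^\infty\varphi(\lambda)^{p-1}\,\lambda^{-1/2}g(\lambda)\,d\lambda .$$
Fubini's theorem applies here because $\int_0^\infty\lambda^{-1/2}\,\mathbb E[|\xi|e^{-\lambda\xi^2}]\,d\lambda\le\sqrt\pi$.

The map $\varphi:(0,\infty)\to(0,1)$ is continuous and strictly decreasing. The image of the finite signed measure $\lambda^{-1/2}g(\lambda)\,d\lambda$ under $\varphi$ has vanishing moments of all large orders. By Weierstrass' theorem it is zero, so $g\equiv0$. This means that
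$$\mathbb E[|\xi|e^{-\lambda\xi^2};\,\xi>0]=\mathbb E[|\xi|e^{-\lambda\xi^2};\,\xi<0]\qquad\text{for all }\lambda>0 .$$
Uniqueness of Laplace transforms shows that $\mu$ is symmetric.

Now take $p=n^3$. By Theorem 3(c), $\mu\in\mathcal L_\beta$ for some $\beta$. By Theorem 3(b), $v_\beta(1/3)=1$, so $\beta=0$. $\square$

## 6 Technical results

The first lemma is the key to the converse statements. Rescaling around near-extremal points is a familiar device in linear Mercerian theorems of Drasin–Shea type [2, Chapter 5]. Here it is combined with a comparison principle for the difference of two solutions.

**Lemma 1.** *Let $a=1+2\theta\in[1,2)$ and $c\in(0,1]$. Let $V$ be a non-zero, locally finite measure on $[0,\infty)$ such that*
$$F_aV(s)=cV(s)^2\qquad\text{for all }s>0. \tag{7}$$
*Then $V(s)=V(1)s^\beta$ for all $s>0$, where $v_\beta(\theta)=c$.*

**Proof.** Put $b=a/2<1$. The set defining $F_aV(s)$ contains $[0,bs]^2$ and is disjoint from $(bs,s]^2$. Hence
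$$V(bs)^2\le cV(s)^2\le V(s)^2-\big(V(s)-V(bs)\big)^2\le2V(bs)V(s).$$
If $c=1$, then $V(bs)=V(s)$ for all $s$, so $V$ is constant and $\beta=0$. Assume from now on that $c<1$. Then
$$\tfrac c2\,V(s)\le V(bs)\le\sqrt c\,V(s). \tag{8}$$
In particular $V(0)=0$, and $V(s)>0$ for $s>0$.

*Step 1: every non-zero solution of (7) has full support.* Suppose that $V$ gives no mass to $(x,rx)$, where $x>0$ and $r>1$. By enlarging the interval to the left, we may assume that $x$ lies in the support. The upper bound in (8) forces $r\le1/b$.

Since $V$ is constant on $[x,rx)$, so is $F_aV$. Thus $V\otimes V$ gives no mass to
$$\{(y,y')\in[0,x]^2:\ ax<y+y'<arx\}.$$
Every interval $(x-\varepsilon,x]$ has positive mass. So $V$ gives no mass to $((a-1)x,(ar-1)x)$, which lies inside $(0,x)$ because $ar\le2$.

If $a=1$, this contradicts $V(0)=0<V(s)$. If $a>1$, we have found a new gap whose endpoint ratio $r'$ satisfies
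$$r'-1=\frac{a}{a-1}(r-1)\ge2(r-1).$$
Iterating contradicts the bound $1/b$ on the ratio of any gap.

*Step 2: an extremal ratio propagates.* For two measures $V_1,V_2$, the symmetry of the set defining $F_a$ gives
$$F_aV_1(x)-F_aV_2(x)=\int_{[0,x]}(V_1-V_2)\big(\min(x,ax-y)\big)\,d(V_1+V_2)(y). \tag{9}$$

Fix $\lambda>0$ with $\lambda\ne1$, and put
$$\Lambda=\sup_{s>0}\frac{V(\lambda s)}{V(s)} .$$
By (8), $0<\Lambda<\infty$. Choose $s_k$ along which the supremum is approached, and let $V_k(x)=V(s_kx)/V(s_k)$. Each $V_k$ solves (7). By (8) and Helly's theorem, we may assume that $V_k\to W$ at the continuity points of a non-zero, locally finite $W$. Passing to the limit at $a$-regular points and using right-continuity, we see that $W$ solves (7).

Define
$$D_k=\Lambda V_k-V_k(\lambda\,\cdot),\qquad H_k=\Lambda V_k+V_k(\lambda\,\cdot),\qquad D=\Lambda W-W(\lambda\,\cdot).$$
Then $D_k\ge0$, $D\ge0$ and $D_k(1)\to0$. Both $\Lambda V_k$ and $V_k(\lambda\,\cdot)$ solve (7), so (9) yields
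$$\int_{[0,x]}D_k\big(\min(x,ax-y)\big)\,dH_k(y)=c\,D_k(x)H_k(x). \tag{10}$$

We claim that if $D_k(x)\to0$, then $D=0$ on $J_x:=((a-1)x,x)$. Suppose not. By right-continuity there is $z\in J_x$ with $D(z)>0$ at which both $W$ and $W(\lambda\,\cdot)$ are continuous. Since the $V_k$ are monotone, there is an open interval $J$ with $z\in J\subset J_x$ on which $D_k\ge D(z)/2$ for all large $k$. The interval $ax-J$ also lies in $J_x$, and it has positive $W$-mass by Step 1. So the left side of (10) stays bounded away from zero, while the right side tends to zero. This proves the claim.

Apply the claim at $x=1$. Then apply it at the common continuity points $x\in J_1$ of $W$ and $W(\lambda\,\cdot)$, where $D_k(x)\to D(x)=0$, and repeat. Since $a-1<1$, we obtain
$$W(\lambda x)=\Lambda W(x),\qquad 0<x<1 .$$

*Step 3: identification of $\Lambda$.* Write $\Lambda=\lambda^\gamma$. The function $W(x)/x^\gamma$ is multiplicatively periodic on $(0,1)$. Its infimum $w_-$ and supremum $w_+$ there are therefore positive and finite. Since $W(0+)=0$, we have $\gamma>0$.

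By (9), $F_a$ preserves pointwise inequalities between distribution functions. Hence, for $0<x<1$,
$$w_-^2\,v_\gamma(\theta)\ \le\ c\,\frac{W(x)^2}{x^{2\gamma}}\ \le\ w_+^2\,v_\gamma(\theta).$$
Take the infimum over $x$ in the first inequality and the supremum in the second. This gives $c=v_\gamma(\theta)$, so $\gamma=\beta$.

We have shown that $V(\lambda s)\le\lambda^\beta V(s)$ for all $\lambda,s>0$. Replacing $(\lambda,s)$ by $(1/\lambda,\lambda s)$ gives equality. $\square$

The Mercerian theorem in (iv) of the introduction follows. Let $U$ be any non-zero, locally finite measure on $[0,\infty)$ with $(U*U)(t)/U(t)^2\to c>0$. It is doubling, because $(U*U)(t)\le2U(t/2)U(t)$. Its scaling limits solve (7) with $a=1$, so they all equal the same power $s^\beta$.

**Lemma 2.** *Let $\mu$ be symmetric and $n,p\to\infty$. Put $\zeta=pX_{11}^2X_{21}^2$ and $w(I)=p\,\mathbb E[\zeta;\,\zeta\in I]$. Suppose that $\tau=o(n^2)$, $\tau'/n^2\to\infty$, $w([0,\tau])\to v$ and $w((\tau,\tau'])\to0$. Then $R_n\xrightarrow{d}N(0,v)$ and $2B_n/n\xrightarrow{\mathbb P}v-1$.*

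**Proof.** Put
$$h_{ij}^I=\sqrt p\sum_kX_{ik}X_{jk}\,\mathbf 1\{pX_{ik}^2X_{jk}^2\in I\}.$$
The law of $\boldsymbol X_i$ is invariant under permutations and sign changes of the coordinates. Hence
$$\mathbb E[h_{12}^I\mid\boldsymbol X_1]=0,\qquad\mathbb E(h^I_{12})^2=w(I),\qquad\mathbb E[(h_{12}^I)^2\mid\boldsymbol X_1]\le1 .$$
The probability that $pX_{ik}^2X_{jk}^2>\tau'$ for some $i<j$ and some $k$ is at most $n^2p\,\mathbb E\zeta/\tau'\le n^2/\tau'\to0$. For $I=(\tau,\tau']$, both $n^{-1}\sum_{i<j}h^I_{ij}$ and $n^{-2}\sum_{i<j}(h^I_{ij})^2$ tend to zero in probability.

It remains to treat $h=h^{[0,\tau]}$. Since $\mathbb EX_{11}^2X_{12}^2\le1/(p(p-1))$, averaging over the signs gives
$$\mathbb Eh_{12}^4\le\tau+6,\qquad\mathbb Eh_{12}^2h_{13}^2\le1,\qquad0\le\mathbb Eh_{12}h_{23}h_{34}h_{41}\le1/p .$$
In the last expectation, only terms with four equal coordinate indices survive.

We use de Jong's theorem [11, Proposition 3.2]. It states that a degenerate $U$-statistic $\sum_{i<j}h_{ij}$ with variance $\sigma^2$, divided by $\sigma$, is asymptotically standard normal if
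$$n^2\,\mathbb Eh_{12}^4+n^3\,\mathbb Eh_{12}^2h_{13}^2+n^4\,|\mathbb Eh_{12}h_{23}h_{34}h_{41}|=o(\sigma^4).$$
When $v>0$ we have $\sigma^2\sim vn^2/2$, so this condition holds. When $v=0$, Chebyshev's inequality suffices. This proves the claim for $R_n$.

Finally, $2n^{-2}\sum_{i<j}h_{ij}^2$ has mean tending to $v$ and variance $O(\tau/n^2+1/n)$. This proves the claim for $B_n$. $\square$

**Lemma 3.** *Let $U$ be doubling, let $V$ be its scaling limit along $t_k$, and let $p=p_k$ satisfy $\log p_k/t_k\to s$.*

*(i) If $\mathbb E\xi=0$ and $s$ is $1$-regular, then $T_p$ and $\sqrt p\,r_p$ converge in distribution to $N(0,F_1V(s)/V(s)^2)$.*

*(ii) Suppose that $\mu$ is symmetric, $n=n_k\to\infty$, $\log n/\log p\to\theta\in[0,\infty]$, and $s$ is $a$-regular for $a=1+2\theta$. Then $R_n\xrightarrow{d}N(0,v)$ and $2B_n/n\xrightarrow{\mathbb P}v-1$, where $v=F_aV(s)/V(s)^2$.*

**Proof.** Replacing $V$ by $V(s\,\cdot)/V(s)$, we may assume that $t_k=t:=\log p$, $s=1$ and $V(1)=1$. Put $t_\pm=t\pm\sqrt t$. Since $V$ is continuous at $1$, we have $U(t_\pm)\sim U(t)$.

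We first show that
$$\|\boldsymbol\xi_1\|^2/(pU(t))\xrightarrow{\mathbb P}1 . \tag{11}$$
Polynomial growth of $U$ gives
$$p\,\mathbb P(\ell(\xi)>t_+)\le p\sum_{j\ge0}e^{-t_+-j}\,U(t_++j+1)\to0 .$$
The terms with $t_-<\ell(\xi_{1k})\le t_+$ have total mean $o(pU(t))$. The remaining terms have total mean $pU(t_-)$ and variance at most $pe^{t_-}U(t)=o(p^2U(t)^2)$. This proves (11).

(i) Let $N=\ell(\xi_{11})+\ell(\xi_{21})$. Then $|\xi_{11}\xi_{21}|\le e^{N/2}$, and
$$\mathbb E[\xi_{11}^2\xi_{21}^2;\,N\le y]=(U*U)(y),\qquad\mathbb E[e^N;\,N\le y]\le(1+U(y))^2 .$$
By regularity, $(U*U)(t_\pm)/U(t)^2\to F_1V(1)$.

Split each product $\xi_{1k}\xi_{2k}$ into three pieces, according to whether its value of $N$ lies in $(t_+,\infty)$, $(t_-,t_+]$ or $[0,t_-]$. The product has mean zero, so we may center each piece.

- The first pieces have a sum whose $L^1$ norm is at most
$$2p\sum_{j\ge0}e^{-(t_++j)/2}\big(1+U(t_++j+1)\big)^2=o(\sqrt p).$$
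- The second pieces have a sum with variance $o(pU(t)^2)$.
- Each third piece is bounded by $2e^{t_-/2}=o(\sqrt p)$ and has variance $(U*U)(t_-)-o(1)$.

Lindeberg's theorem, or Chebyshev's inequality if $F_1V(1)=0$, gives
$$\frac{\boldsymbol\xi_1^\top\boldsymbol\xi_2}{\sqrt p\,U(t)}\xrightarrow{d}N(0,F_1V(1)).$$
Together with (11), this proves the claim for $T_p$.

By the Marcinkiewicz–Zygmund law, $p\bar\xi_i=o(p^{0.6})$ almost surely. Centering at the sample means thus changes the inner product and the squared norms by $o(p^{0.2})$. The claim for $\sqrt p\,r_p$ follows.

(ii) Let $y=t^{-1}\log(pX_{11}^2)$, and define $\nu_p(A)=\mathbb E[pX_{11}^2;\,y\in A]$. This measure has total mass at most one.

By (11), there is an event $E$ that depends only on $\xi_{12},\dots,\xi_{1p}$, has probability tending to one, and on which $\sum_{k\ge2}\xi_{1k}^2=(1+o(1))pU(t)$. On $E\cap\{e^{-\sqrt t}\le\xi_{11}^2\le e^{t_-}\}$ we have, uniformly,
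$$pX_{11}^2=(1+o(1))\frac{\xi_{11}^2}{U(t)},\qquad y=\frac{\ell(\xi_{11})}{t}+o(1),$$
where we used $\log U(t)=o(t)$. By independence, the contribution of this event to $\nu_p$ converges weakly to the restriction of $V$ to $[0,1]$. That restriction has mass one, so $\nu_p$ itself converges to it.

In the notation of Lemma 2,
$$w([0,x])=(\nu_p\otimes\nu_p)\{(y,y'):\ y+y'\le1+t^{-1}\log x\}.$$
For both $x=\tau:=n^2/\log n$ and $x=\tau':=n^2\log n$, the threshold $1+t^{-1}\log x$ tends to $a$. By regularity, $w([0,\tau])$ and $w([0,\tau'])$ both tend to $F_aV(1)$. Lemma 2 completes the proof. $\square$

**Lemma 4.** *Suppose that $U$ is not doubling. Let $0<\kappa<1$, and let $p_j\to\infty$ satisfy $\log p_{j+1}/\log p_j\to1$. Then $\rho_p(\kappa)\xrightarrow{\mathbb P}0$ along a subsequence of $(p_j)$.*

**Proof.** Put $b_1=1-\kappa/3$, $b_2=1-2\kappa/3$ and $\widetilde U(t)=M(e^{-t})$. Use the first part of (2) and Markov's inequality at $q=p^{-b_2}$, and the second part of (2) at $q=p^{-b_1}$. This gives
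$$\rho_p(\kappa)=O_{\mathbb P}\left(\frac{\widetilde U(b_2\log p)}{\widetilde U(b_1\log p)}\right).$$
If the conclusion fails, then $\widetilde U(b_1\log p_j)\le C\widetilde U(b_2\log p_j)$ for all large $j$.

Let $\lambda=\sqrt{b_1/b_2}>1$. For every large $t$ there is $j$ with $t/\lambda\le b_2\log p_j\le t$, and hence $\widetilde U(\lambda t)\le C\widetilde U(t)$. So $\widetilde U$ is doubling and grows at most polynomially.

Since $Q(q)\le2M(q/2)/q$, we get $Q(e^{-t})\le e^{2t}$ for large $t$, and thus $\widetilde U(t)\le U(2t)$. Splitting the expectation that defines $U(t)$ at $\omega_{11}=e^{-t}$ gives $U(t)\le\widetilde U(t)+1$. Therefore, for large $t$,
$$U(2t)\le\widetilde U(2t)+1\le C'\widetilde U(t/2)+1\le C''U(t).$$
So $U$ is doubling, a contradiction. $\square$

**Lemma 5.** *Recall $\Delta_p$ from (3).*

*(i) For $p\ge2$, $\mathbb E\Delta_p=0$ and $\mathbb E\Delta_p^2\le2$.*

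*(ii) If $\kappa<1/2$ and $\rho_p(\kappa)\xrightarrow{\mathbb P}0$ along a sequence, then $\Delta_p$ and $\sqrt p\,r_p$ tend to zero in probability along it.*

*(iii) If in addition $\mu$ is symmetric and $n^2p^{2\kappa-1}\to0$, then $R_n\xrightarrow{\mathbb P}0$ along it.*

**Proof.** For $u,v\in\mathbb R^p$ and a uniform random permutation $\pi$, put
$$\Delta(u,v)=\sqrt p\Big(\sum_ku_kv_{\pi(k)}-p\,\bar u\,\bar v\Big).$$
This is bilinear in $(u,v)$ and has mean zero. By the permutation variance formula [14],
$$\mathbb E\Delta(u,v)^2=\frac p{p-1}\,\|u-\bar u\boldsymbol 1\|^2\,\|v-\bar v\boldsymbol 1\|^2\le2\|u\|^2\|v\|^2 .$$
By exchangeability, $\Delta_p$ has the law of $\Delta(\boldsymbol X_1,\boldsymbol X_2)$ with $\pi$ independent of the data. This proves (i).

(ii) Let $K=\lceil p^\kappa\rceil$. Let $\boldsymbol X_i'$ keep the $K$ coordinates of $\boldsymbol X_i$ that are largest in absolute value, with ties broken at random, and set the others to zero. Bilinearity and the variance bound give
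$$\mathbb E\big[\Delta(\boldsymbol X_1,\boldsymbol X_2)-\Delta(\boldsymbol X_1',\boldsymbol X_2')\big]^2\le8\,\mathbb E\rho_p(\kappa)\to0 .$$
With probability at least $1-K^2/p$, the two supports are disjoint after permuting. In that case $|\Delta(\boldsymbol X_1',\boldsymbol X_2')|\le K/\sqrt p\to0$. Hence $\Delta_p\to0$ in probability.

Put $S_i=\sum_kX_{ik}$. Then $|S_1|/\sqrt p\le\sqrt{K/p}+\sqrt{\rho_p(\kappa)}\to0$ in probability, and likewise for $S_2$. Therefore
$$\sqrt p\,r_p=\frac{\Delta_p}{\sqrt{(1-S_1^2/p)(1-S_2^2/p)}}\xrightarrow{\mathbb P}0 .$$

(iii) The variables $\sqrt p\,(\boldsymbol X_i^\top\boldsymbol X_j-\boldsymbol X_i'^\top\boldsymbol X_j')$, $i<j$, are centered and uncorrelated by symmetry. Each has variance
$$(\mathbb E\|\boldsymbol X_1\|^2)^2-(\mathbb E\|\boldsymbol X_1'\|^2)^2\le2\,\mathbb E\rho_p(\kappa)\to0 .$$
So replacing every $\boldsymbol X_i$ by $\boldsymbol X_i'$ changes $R_n$ by $o_{\mathbb P}(1)$. With probability at least $1-n^2K^2/p\to1$, the vectors $\boldsymbol X_i'$ have pairwise disjoint supports, and the modified statistic is zero. $\square$
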